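# On convergence of scatter search with directional rounding: a counterexample and a short proof for a corrected algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todosijević, Hanafi and Glover (2022) proposed a Scatter Search algorithm with directional rounding for 0–1 mixed integer programs whose continuous variables are slacks. Their main result is that it reaches an optimal solution in finitely many iterations. We show that this is false as published: on a three-variable instance, with admissible cutting planes, the algorithm and its two variants run forever without finding a feasible solution. We then change one step, the reduction of the search region, and give a short proof of finite convergence for the corrected algorithm and both variants. The proof covers every instance of this class and arbitrary valid cuts, extreme points and degeneracy. It shows that fewer than $3^n$ cones are rounded, where $n$ is the number of binary variables.

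*Keywords:* Scatter search; Directional rounding; Star path; Convergence; Sign vector

## 1. Introduction

Consider a 0–1 mixed integer program in which, as in [9], every continuous variable is a slack variable. After the slacks are eliminated, it takes the form

$$\text{minimize } cx \quad \text{s.t.}\quad Ax\le b,\quad x\in\{0,1\}^n. \tag{1}$$

The feasible set of its linear programming (LP) relaxation is the polytope $\overline X=\{x\in[0,1]^n: Ax\le b\}$.

Scatter Search originates with Glover [4], who later combined it with directional rounding and star paths [5]. He observed that feasible solutions of (1) can be recovered by rounding points of a cutting plane away from an LP vertex. Todosijević, Hanafi and Glover [9] built an algorithm on this observation. It repeatedly selects a vertex of a polytope in the cutting plane, rounds a truncated cone at that vertex, and removes the cone.

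Their convergence argument passes through an analysis of star paths and their Theorems 3.10, 4.1 and 4.2. It then infers termination from the fact that the polytope shrinks. This inference fails, because the polytope can shrink forever around the points that round to the optimum. Related failures were exhibited by Zwart [12] in global optimization and by Engelhardt [3] in Boolean optimization. We know of no other proof or correction of the claim in [9].

The contributions of this paper are as follows.

- We refute the published claim (Theorem 4.3), so it cannot be proved as it stands. For the basic algorithm and its first variant, the counterexample uses the plane through the neighbors of the LP optimum, as proposed in [9]. For the second variant, it uses the freedom in the pseudocode to choose any valid cut.
- We prove the full conclusion, with an iteration bound, once the reduction step is corrected (Theorem 4.1). The cones are constructed as before, but we delete a larger set that has the same roundings. Termination follows because no sign vector can be selected twice. The proof uses four lemmas of a few lines each, and needs neither star paths nor volumes.
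- We give short proofs of Theorems 3.10 and 4.2 of [9] and of a corrected form of its Theorem 4.1 (Theorem 3.2 and Corollary 3.4). These are not needed for convergence.

Several ingredients come from earlier work. The projection onto the cutting plane is Glover's [5]. The cone is from [9], as is the observation that only rounding hyperplanes through its apex can cross it. Termination by exhausting partial assignments is the principle of the pseudo-cut methods of Soyster, Lev and Slivka [8] and of Hanafi and Wilbaut [7,10], which use canonical cuts [1]. Memory is used to make tabu search finite in [6]. Retaining all earlier disjunctions is the device of Chen, Küçükyavuz and Sen [2].

Section 2 describes directional rounding by sign vectors, and Section 3 treats cutting planes and cones. Section 4 contains the corrected algorithm, its convergence proof and the counterexample. Section 5 concludes.

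## 2. Sign vectors and directional rounding

### 2.1. Basic notation

Let $e$ be the vector of ones and $e_j$ the $j$th unit vector. We write $a$ for the base point, called $x(0)$ in [9]. A *cut at $a$* is an inequality $\pi x\le\pi_0$ that is violated by $a$ and satisfied by all binary points of $\overline X$. One exists whenever $a$ is a nonbinary extreme point of $\overline X$.

We use two standard facts.

- **(F1)** Every extreme point of $\operatorname{conv}(R)$ belongs to $R$.
- **(F2)** If $x'$ is an extreme point of a polytope $P$ and $x\in P$, then $x-x'$ is a nonnegative combination of the directions of the edges leaving $x'$ [11, Lemma 3.6].

### 2.2. Properties of directional rounding

For $a\in[0,1]^n$, the *directional rounding* $\delta(a,x)\in\{0,1\}^n$ is given by

$$\delta(a,x)_j=\begin{cases}1&\text{if }x_j>a_j,\\ 0&\text{if }x_j<a_j,\\ a_j&\text{if }x_j=a_j\in\{0,1\}.\end{cases}$$

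If $x_j=a_j$ is fractional, a tie rule depending only on $a$ and $j$ chooses 0 or 1. This rule plays no part in Section 4. For a set $S$, put $\delta(a,S)=\{\delta(a,x):x\in S\}$. The rounding of a segment is a *star path*.

The point $\delta(a,x)$ is determined by $a$ and the *sign vector*

$$\sigma(a,x)=\big(\operatorname{sgn}(x_j-a_j)\big)_{j=1}^n\in\{-1,0,1\}^n.$$

With each $s\in\{-1,0,1\}^n$ we associate the open set

$$O(a,s)=\{x: s_j(x_j-a_j)>0\text{ for all } j \text{ with } s_j\ne0\}.$$

Whether $x\in O(a,s)$ depends only on $\sigma(a,x)$, and $x\in O(a,\sigma(a,x))$ always holds.

The first lemma concerns binary points. Part (ii) is needed only when the base point moves.

**Lemma 2.1.** *Let $a,a',x'\in[0,1]^n$ and $z\in\{0,1\}^n$.*

*(i) If $\sigma(a,x)=\sigma(a,z)$, then $\delta(a,x)=z$.*

*(ii) If $s=\sigma(a,x')$ and $z\in O(a',s)$, then $z\in O(a,s)$.*

**Proof.** (i) If $z_j>a_j$ then $z_j=1$, and if $z_j<a_j$ then $z_j=0$. Otherwise $x_j=a_j=z_j$ is binary. In each case $\delta(a,x)_j=z_j$.

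(ii) If $s_j=1$, then $z_j>a'_j\ge0$, so $z_j=1\ge x'_j>a_j$. The case $s_j=-1$ is symmetric. □

The next lemma lets us move a point toward $x'$ without changing its signs.

**Lemma 2.2.** *If $x\in O(a,\sigma(a,x'))$ and $0<t\le1$, then $\sigma(a,x'+t(x-x'))=\sigma(a,x)$.*

**Proof.** In the sum $(1-t)(x'_j-a_j)+t(x_j-a_j)$, the first term is zero or has the sign of the second. □

## 3. Analysis of directional rounding on a cutting plane

### 3.1. Projection of feasible solutions

Let $a$ minimize $cx$ over $\overline X$, and let $\pi x\le\pi_0$ be a cut at $a$. For a binary point $z\in\overline X$, define its *projection*

$$p(z)=a+t_z(z-a),\qquad t_z=\frac{\pi a-\pi_0}{\pi a-\pi z}\in(0,1]. \tag{2}$$

**Lemma 3.1.** *The point $p(z)$ lies in $\overline X$ and on the plane $\pi x=\pi_0$. Moreover, $\sigma(a,p(z))=\sigma(a,z)$, $\delta(a,p(z))=z$ and $cp(z)\le cz$.*

**Proof.** By (2), $p(z)$ lies on the plane and on the segment $[a,z]\subseteq\overline X$. It has the sign vector of $z$ because $t_z>0$, so it rounds to $z$ by Lemma 2.1(i). The last claim follows from $ca\le cz$. □

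This gives a direct proof of [9, Theorem 3.10].

**Theorem 3.2.** *Suppose that (1) is feasible, and let $Q$ be the convex hull of the projections of its feasible solutions. Then $Q$ is a polytope in the cutting plane, $\delta(a,Q)$ contains every feasible solution, and some extreme point of $Q$ rounds to an optimal solution.*

**Proof.** By Lemma 3.1, only the last assertion needs proof. Let $z^*$ be optimal and put $d(x)=\sum_j|x_j-z^*_j|$. This function is affine on $[0,1]^n$, and $d(a)>0$. The function

$$f(x)=d(a)\,(cx-cz^*)+(cz^*-ca)\,d(x)$$

is also affine there and vanishes at $a$ and $z^*$. Both of its terms are nonnegative at feasible solutions. Since $f(p(z))=t_zf(z)$, the minimum of $f$ on $Q$ is zero, and it is attained at an extreme point $p(z)$. Then $f(z)=0$, which forces $cz=cz^*$. □

### 3.2. Rounding a truncated cone

Let $x'$ be an extreme point of a polytope $P\subseteq[0,1]^n$. On the $h$th edge leaving $x'$, let $y(h)$ be the first point at which $x_j=a_j$ for some $j$ with $x'_j\ne a_j$. If there is none, let $y(h)$ be the other end of the edge. Let $Y$ be the set of these points, and put

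$$C(x')=\Big\{x'+\sum_h\mu_h\,(y(h)-x'):\ \mu\ge0,\ \sum_h\mu_h<1\Big\}. \tag{3}$$

This is the truncated cone of [9], written in a form that also applies at degenerate vertices. The following lemma identifies a larger set with the same roundings.

**Lemma 3.3.** *Let $O=O(a,\sigma(a,x'))$. Then $C(x')\subseteq P\cap O$, and every sign vector that occurs on $P\cap O$ occurs on $C(x')$.*

**Proof.** Put $s=\sigma(a,x')$. By construction, $s_j(y(h)_j-a_j)\ge0$ for all $h$ and $j$. A point of $C(x')$ is a convex combination of $x'$ and $Y$ with positive weight on $x'$, so it lies in $P\cap O$.

Conversely, let $x\in P\cap O$. By (F2), $x'+t(x-x')\in C(x')$ for small $t>0$. By Lemma 2.2, this point has the sign vector of $x$. □

The set $\delta(a,C(x'))$ can be computed in finitely many steps. For a given $s$, the conditions $x\in C(x')$ and $\sigma(a,x)=s$ form a linear system in $\mu$ with some strict inequalities. One LP, maximizing a common slack in these inequalities, decides the system and supplies a solution if there is one. Only the signs of coordinates with $x'_j=a_j$ need to be enumerated.

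Part (i) of the next statement corrects [9, Theorem 4.1], and part (ii) gives [9, Theorem 4.2].

**Corollary 3.4.** *Let $H$ be a hyperplane that meets $C(x')$.*

*(i) If $H$ strictly separates $x'$ from $Y$, then $\delta(a,C(x'))=\{\delta(a,x')\}\cup\delta(a,H\cap C(x'))$.*

*(ii) The set $\delta(a,H\cap C(x'))$ is the union of the star paths of finitely many segments in $H\cap C(x')$.*

**Proof.** (i) Every point of $C(x')$ other than $x'$ lies on an open segment from $x'$ to a point of $\operatorname{conv}(Y)$. This segment lies in $C(x')$ and meets $H$. Its sign vector is constant by Lemmas 3.3 and 2.2.

(ii) Choose one point of the convex set $H\cap C(x')$ for each sign vector occurring there, and join these points to a fixed point of that set. □

**Example 3.5.** Take $\overline X=[0,\frac12]\times[0,1]^{n-1}$ with $n\ge2$, and $c=(-1,1,\dots,1)$, so that $a=\frac12e_1$. Use the cut $x_1\le0$, the polytope $P=\{0\}\times[0,1]^{n-1}$ and the vertex $x'=0$. Then $C(x')=\{x\ge0:x_1=0,\ ex<1\}$, and each of its points rounds to the incidence vector of its support. Let $H=\{x:ex=\frac12\}$.

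Only the apex rounds to $0$. Hence the term $\delta(a,x')$, which is missing from [9, Theorem 4.1], is necessary. Furthermore, points on a segment between two edges of the simplex $H\cap C(x')$ have at most four nonzero coordinates. For $n\ge6$, the particular segments used in the proof of [9, Theorem 4.2] therefore miss the rounding $(0,1,\dots,1)$.

## 4. Convergent Scatter Search with sign vectors

### 4.1. The published variants and their correction

The three procedures of [9] start from an LP optimum $a$, a cut at $a$, and $P=\{x\in\overline X:\pi x=\pi_0\}$. They record the best feasible rounding $x^*$.

- **CSS** chooses an extreme point $x'$ of $P$, rounds $C(x')$, and replaces $P$ by $P-C(x')$. It stops when $P$ has zero volume in the cutting plane or, alternatively, when $P$ is empty.
- **CSS1** chooses $x'$ to minimize $cx$ on $P$, and stops when $cx^*-cx'<\epsilon$.
- **CSS2** chooses $x'$ in the same way, replaces $\overline X$ by $\overline X\cap\{x:\pi x\le\pi_0\}\cap H^+$, and recomputes $a$, the cut and $P$. It stops when $cx^*-ca<\epsilon$.

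Here $\epsilon>0$, and $H^+$ is a closed half space that excludes $x'$ and has $a$ and $Y$ on its boundary. For the stopping tests and the update of $\overline X$, we follow the text and Example 4.4 of [9]. The printed pseudocode reverses the gap inequalities and writes $P$ for the half space of the cut.

Lemma 3.3 suggests the correction. Once $C(x')$ has been rounded, all of $P\cap O(a,\sigma(a,x'))$ has been accounted for and can be deleted. We remember these deletions in a list $L$ of sign vectors.

**Algorithm 1.** Corrected Convergent Scatter Search

Set $L=\emptyset$ and $cx^*=+\infty$ (no solution is known). Repeat the following steps.

1. If $\overline X=\emptyset$, return $x^*$.
2. Let $a$ be an extreme point minimizing $cx$ on $\overline X$. If $a$ is binary, return the better of $a$ and $x^*$. Otherwise choose a cut $\pi x\le\pi_0$ at $a$.
3. Set $R=\{x\in\overline X:\pi x=\pi_0\}-\bigcup_{s\in L}O(a,s)$. If $R=\emptyset$, return $x^*$.
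4. Choose any extreme point $x'$ of $P=\operatorname{conv}(R)$ and construct $C(x')$.
5. Update $x^*$ with the members of $\delta(a,C(x'))$ that are feasible for (1). Add $\sigma(a,x')$ to $L$.
6. (Optional.) If $cx^*-\min_{x\in P}cx<\epsilon$, return $x^*$.
7. (Optional.) Replace $\overline X$ by $\overline X\cap\{x:\pi x\le\pi_0\}\cap H^+$, omitting $H^+$ if no such half space exists.

Keeping $a$ and the cut fixed and skipping Steps 6 and 7 gives the corrected CSS. Choosing $x'$ to minimize $cx$ and using Step 6 gives the corrected CSS1. Using Step 7 as well gives the corrected CSS2, whose stopping condition implies that of Step 6.

The complement of $O(a,s)$ is a finite union of closed half spaces. Thus $R$ is a finite union of polytopes, and $P$ is the convex hull of their vertices. Every step is therefore a finite computation, although it may take exponential time.

### 4.2. Convergence proof

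**Theorem 4.1.** *For every instance of (1) and all choices permitted in Algorithm 1, the algorithm stops after rounding fewer than $3^n$ cones. If (1) is infeasible, it returns no solution. Otherwise it returns an optimal solution or, if it stops in Step 6, a feasible solution whose value exceeds the optimum by less than $\epsilon$. The latter is also optimal if $c$ is integral and $\epsilon\le1$.*

**Proof.** *Termination.* By (F1), $x'\in R$, so $x'\notin O(a,s)$ for every $s$ already in $L$. Since $x'\in O(a,\sigma(a,x'))$, the sign vector added in Step 5 is new. It is nonzero because $x'\ne a$, and there are only $3^n-1$ nonzero sign vectors.

*Optimality.* Only feasible solutions are returned, so it suffices to consider an optimal solution $z$ that is never generated in Step 5. We claim that $z$ stays in $\overline X$ and that $p(z)\in R$ whenever $R$ is formed. This holds initially by Lemma 3.1. Suppose that it holds up to some iteration.

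Since $z$ is not generated, $p(z)\in P-C(x')$. By (F2), $p(z)=x'+\sum_h\mu_h(y(h)-x')$ with $\mu\ge0$, and necessarily $\sum_h\mu_h\ge1$. If Step 7 uses $H^+$, write $H^+=\{x:g(x)\ge0\}$, where $g$ is affine, vanishes at $a$ and on $Y$, and is negative at $x'$. Then

$$t_z\,g(z)=g(p(z))=\Big(1-\sum_h\mu_h\Big)g(x')\ge0.$$

As $z$ also satisfies the cut, it remains in $\overline X$.

Next put $s=\sigma(a,x')$. If $z\in O(a,s)$, then $p(z)\in P\cap O(a,s)$, and $z$ would be generated by Lemmas 3.3 and 2.1(i). Hence $z\notin O(a,s)$. By Lemma 2.1(ii), $z\notin O(a',s)$ for every base point $a'$. The same argument applies to the earlier members of $L$. By Lemma 3.1, the next projection of $z$ lies in the next set $R$, which proves the claim.

Consequently the algorithm cannot stop in Step 1 or Step 3. If it stops in Step 2, then $a$ is feasible and $ca\le cz$. If it stops in Step 6, then $cx^*<cp(z)+\epsilon\le cz+\epsilon$. □

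### 4.3. Illustration: failure of the published reduction step

Consider the instance

$$\begin{array}{ll}\text{minimize}&-3x_1-3x_2-3x_3\\ \text{s.t.}&2x_1+x_2+x_3\le1\\ &x_1+2x_2+x_3\le1\\ &x_1+x_2+2x_3\le1\\ &x\in\{0,1\}^3.\end{array} \tag{4}$$

Its only feasible solution is $0$. Summing the constraints shows that the unique LP optimum is $(\frac14,\frac14,\frac14)$. The adjacent extreme points are the permutations of $(0,\frac13,\frac13)$, and the plane through them gives the cut $ex\le\frac23$. Summing two constraints shows that

$$x_i+x_j\le\tfrac23\qquad\text{for } x\in\overline X,\ i\ne j. \tag{5}$$

For $a\in[0,1]^3$ and $\beta<ea$, let

$$E=\{x:ex=\beta\},\qquad T=\{x\in E:x\le a\}.$$

The set $T$ is the triangle with vertices $a-(ea-\beta)e_j$. It contains every point of $E$ that rounds to $0$. The next lemma shows that a cone cannot reach it. Interiors of polygons are taken relative to $E$.

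**Lemma 4.2.** *If a convex polygon $P\subseteq E$ contains $T$ in its interior, then for every extreme point $x'$ of $P$ the closure $D$ of $C(x')$ is disjoint from $T$.*

**Proof.** Since $x'\notin T$, we have $x'_j>a_j$ for some $j$. Since $ex'<ea$, we have $x'_i<a_i$ for some $i$. By Lemma 3.3,

$$x_j\ge a_j\quad\text{and}\quad x_i\le a_i\qquad\text{for all }x\in D. \tag{6}$$

Moreover, $D=P\cap G$, where $G$ is the closed half plane of $E$ that contains $x'$ and is bounded by the line through $y(1)$ and $y(2)$.

Suppose that $u\in D\cap T$. Then $u_j=a_j$. Because $u$ is interior to $P$, the sets $D$ and $G$ coincide near $u$, so (6) forces $G=\{x\in E:x_j\ge a_j\}$. The vertex of $T$ with $x_i=a_i$ and $x_j=a_j$ is also interior to $P$. Near this vertex, $P\cap G$ contains points with $x_j=a_j$ and $x_i>a_i$. This contradicts (6). □

The proof uses only that the cone is cut from $P$ by a line and lies in $O(a,\sigma(a,x'))$. Other choices of $Y$ with these two properties would fail in the same way.

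**Theorem 4.3.** *On instance (4), the following procedures never generate a feasible solution and never stop, whichever admissible extreme points they select:*

*(i) CSS and CSS1, with the cut $ex\le\frac23$;*

*(ii) CSS2, if each iteration uses a cut $ex\le\beta$ with $\frac23<\beta<ea$.*

**Proof.** All these cuts are valid, since $0$ satisfies them. Call $\overline X$ *positive* if it is defined by $x\ge0$, the inequalities of (4), and possibly further inequalities $hx\le h_0$ with all $h_j>0$. The initial relaxation is positive, because the bounds $x_j\le1$ are redundant.

If $\overline X$ is positive, then in both cases $T$ lies in its interior. Indeed, a point $x\in T$ has $x\le a$ and $x\ne a$, so it strictly satisfies each defining inequality with positive coefficients. For $\{i,j,k\}=\{1,2,3\}$, it also has $x_k\ge\beta-a_i-a_j$. This lower bound equals $\frac16$ in case (i), and is positive by (5) in case (ii).

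(i) Initially $T$ is interior to $P$. By Lemma 4.2, the cone does not generate $0$, and $T$ is interior to the polygon $P-C(x')$. By induction this holds at every iteration. The area of $P$ never falls below that of $T$, and $cx^*$ stays infinite.

(ii) Suppose that $\overline X$ is positive and $ea>\frac23$. By Lemma 4.2, the cone does not generate $0$, and $T$ lies strictly inside $H^+=\{x:hx\le ha\}$. Evaluating at the three vertices of $T$ gives $h_j>0$ for every $j$. The new $\overline X$ is therefore positive. It contains $T$, so its LP optimum has coordinate sum $\beta>\frac23$. The argument repeats indefinitely, and $cx^*$ stays infinite. □

Even if the optimal solution were supplied in advance, the gaps tested by CSS1 and CSS2 in these runs would never fall below 2.

**Example 4.4.** Apply Algorithm 1 to (4) with the cut $ex\le\frac23$, skipping the optional steps. Always choose the lexicographically smallest point of $R$, which is an extreme point of $\operatorname{conv}(R)$. In units of $\frac1{12}$, we have $a=(3,3,3)$, and initially $R$ is the triangle $\{x:ex=8,\ x\le4e\}$.

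| Iteration | $x'$ | $\sigma(a,x')$ | Part of the triangle that remains |
|---|---|---|---|
| 1 | $(0,4,4)$ | $(-,+,+)$ | $x_2\le3$ or $x_3\le3$ |
| 2 | $(1,3,4)$ | $(-,0,+)$ | $x_1\ge3$ or $x_3\le3$ |
| 3 | $(1,4,3)$ | $(-,+,0)$ | $x_1\ge3$ or $\max(x_2,x_3)\le3$ |
| 4 | $(2,3,3)$ | $(-,0,0)$ | $x_1\ge3$ |
| 5 | $(3,1,4)$ | $(0,-,+)$ | $x_1\ge3$ and $x_3\le3$ |
| 6 | $(3,2,3)$ | $(0,-,0)$ | $x_1\ge3$ and $x_2\ge3$ |
| 7 | $(3,3,2)$ | $(0,0,-)$ | none |

The optimum is generated in iteration 4, when $x'$ is a vertex of $T$. It is certified after iteration 7.

## 5. Conclusions

Removing one truncated cone at a time does not guarantee that Scatter Search with directional rounding terminates, or even that it finds a feasible solution. Rounding the cone at $x'$, however, accounts for every point of the polytope that shares the nonzero signs of $x'$. When all these points are removed, finite convergence follows by counting sign vectors, even if the base point and the cut change at every iteration.

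The price is that the reduction step requires the convex hull of a union of polytopes, and we make no claim of practical efficiency. We have not decided whether the unmodified CSS2 becomes finite under some particular rule for choosing deep cuts.
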